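# Smooth Schrödinger Bridges with Markov Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-marginal Schrödinger bridge is easy to compute when its prior is Markov, and it has regular trajectories when its prior is smooth. Hong, Shi and Niles-Weed showed that a nontrivial Gaussian prior cannot be both. We ask whether this conflict survives without Gaussianity, and find that it does on the line and in no higher dimension. For $d\ge2$ we construct a time-inhomogeneous Feller diffusion on $\mathbb R^d$ whose transition densities are continuous and strictly positive between any two times, and whose paths are $C^\infty$, indeed Gevrey of every order $\sigma>1$. At prescribed observation times its kernels can be made uniformly close to the heat kernel. The result is sharp: the paths cannot be analytic, and the densities cannot be Hölder continuous.

## 1 Introduction

In trajectory inference, a population of unlabeled particles is recorded at times $0=t_0<\dots<t_K=1$ as probability measures $\mu_0,\dots,\mu_K$ on $\mathbb R^d$, and the task is to estimate the particles' paths. Given a prior $R$ on $\Omega=C([0,1];\mathbb R^d)$, the *multi-marginal Schrödinger bridge* [9, 10, 18] is the solution of

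$$\min_{P\in\mathcal P(\Omega)}\mathrm D(P|R)\quad\text{s.t.}\quad P_{t_k}=\mu_k,\quad k=0,\dots,K.\tag{1}$$

(Appendix A collects the notation.)

Two properties of $R$ are desirable. If $R$ is Markov, then (1) splits into $K$ two-marginal problems. If $R$ has smooth paths, then so does the solution. Hong, Shi and Niles-Weed [16, Lemma B.1] prove that a real Gaussian Markov process with differentiable paths is determined by its initial value. They conclude that the two properties exclude each other, and so work with non-Markov Gaussian priors lifted to phase space. Their proof relies on Gaussianity, which leaves a basic question.

> *Can a Markov process on $\mathbb R^d$ have smooth paths and still, like Brownian motion, have continuous and strictly positive transition densities between any two times?*

There is good reason to expect not. The velocity of a differentiable path can be read from its past or from its future, so the Markov property forces it to be a function of the present position. The process then solves an equation $\omega'(t)=v(t,\omega(t))$ with no noise term, and all of its randomness must come from non-uniqueness. Positivity asks this one equation to carry almost every point to almost every other, along smooth curves, in arbitrarily short time. We show that this is possible exactly when $d\ge2$.

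**Our contributions:**

- For $d\ge 2$ we construct a Feller, hence strong Markov, process with continuous positive transition densities and with paths in every Gevrey class of order $\sigma>1$ (Theorem 4.1).
- We deduce that Schrödinger bridges can be smooth and Markov at once, while matching particles almost exactly as the Brownian bridge does (Corollary 4.2).
- We prove that the dimension, the Gevrey regularity of the paths and the regularity of the densities on the Hölder scale are all optimal (Theorem 4.3).

## 2 Prior work

Background on (1) is in [19], and the computational role of the Markov property is explained in [2, 10]. Earlier smooth versions of the bridge, and related methods, enlarge the state by a velocity or by higher derivatives [8, 9, 12, 16]. In these models the position alone is not Markov.

Probabilists have asked whether a continuous strong Markov process of bounded variation must be deterministic. Çinlar and Jacod showed that it must in the time-homogeneous case on the line. Salisbury [21], who reports their result, constructed a nondeterministic time-inhomogeneous example with increasing paths. This is the closest probabilistic precedent we know. An increasing process cannot have everywhere positive transition densities.

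In fluid mechanics, randomness produced by non-uniqueness of trajectories is called spontaneous stochasticity [6]. Deterministic incompressible fields with non-unique flows go back to [1, 13]. The constructions of [11, 14, 15] concentrate the phenomenon on countably many times, and [20] studies Markov selections for fields that are singular on a countable set of times. Armstrong and Vicol [5] obtain dissipation spread continuously in time, for fields of class $C^\alpha$ with $\alpha<1/3$.

We borrow from [5] the idea of inserting alternating shears in Lagrangian coordinates, each scale supplying the noise for the next coarser one. Our way of choosing parameters is in the spirit of Anosov and Katok [4]. The fields in these examples are bounded, so they cannot give positive densities over short times. We give up spatial regularity of the field, and obtain smooth paths, the Feller property and positivity together. We know of no earlier process with these three properties.

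## 3 Background

### 3.1 Regular Markov priors

**Definition 3.1.** A *regular Markov prior* is the law $R\in\mathcal P(\Omega)$ of a Markov process with a positive initial density and with transition densities $p_{s,t}(x,y)$, $0\le s<t\le1$. These are required to satisfy the Chapman–Kolmogorov equations, to be jointly continuous and strictly positive, and to be bounded on $\{t-s\ge h\}$ for every $h>0$.

Brownian motion and the Ornstein–Uhlenbeck process, with Gaussian initial laws, are examples. For finitely supported marginals we interpret (1) as in [16]. One first finds the coupling $P^*_{[K]}$ of $\mu_0,\dots,\mu_K$ that minimizes

$$\sum_{\mathbf x}C(\mathbf x)P(\mathbf x)+\mathrm D\Big(P\,\Big|\bigotimes_k\mu_k\Big),\qquad C(\mathbf x)=-\sum_{k=1}^K\log p_{t_{k-1},t_k}(x_{k-1},x_k).\tag{2}$$

One then fills in the paths using the conditional laws $R(\cdot\mid\omega(t_k)=x_k\ \forall k)$. The initial density is omitted from $C$ because it only adds a constant to (2). Positivity of $p$ makes the cost finite for all data.

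### 3.2 Smooth paths

Let $\mathcal G$ be the class of smooth functions that satisfy $|\partial^\alpha f|\le C_\sigma(|\alpha|!)^\sigma$ on each compact set, for every $\sigma>1$. It is the intersection of the Gevrey classes of order greater than one. It contains the analytic functions and is closed under products, derivatives and composition. It also contains nonnegative bump functions [17, Section 1.3].

The observation from the introduction takes the following form.

**Lemma 3.2.** *If the paths of a regular Markov prior are a.s. $C^1$ on $(0,1)$, there is a Borel field $v$ such that $\omega'(t)=v(t,\omega(t))$ a.s., for each $t\in(0,1)$.*

All proofs are in Appendix B.

## 4 Smooth Markov priors

Write $\phi_t$ for the $N(0,tI_d)$ density.

**Theorem 4.1.** *Let $d\ge2$, $0=t_0<\dots<t_K=1$ and $\varepsilon>0$. There is a regular Markov prior $R$ on $\mathbb R^d$, with standard Gaussian initial law, that has the following properties.*

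1. *Its paths are a.s. of class $\mathcal G$ on $[0,1]$. For every $\sigma>1$, the variable $\sup_{k\ge1}\|\omega^{(k)}\|_\infty/(k!)^\sigma$ has finite moments of all orders.*
2. *Its transition function is Feller and preserves Lebesgue measure. From every starting point $(s,x)$, the paths are a.s. continuous on $[s,1]$ and $C^\infty$ on $(s,1]$.*
3. *For all $k,x,y$, we have $|p_{t_{k-1},t_k}(x,y)-\phi_{t_k-t_{k-1}}(y-x)|\le\varepsilon$.*
4. *Its paths a.s. solve $\omega'(t)=v(t,\omega(t))$ for a.e. $t$. The field $v$ is $\mathbb Z^d$-periodic, divergence-free, and in $C([0,1];L^r(\mathbb T^d))$ for every $r<\infty$.*

In particular, for each $s<t$ and almost every pair $(x,y)$, the single field $v$ has a smooth integral curve from $(s,x)$ to $(t,y)$.

**Corollary 4.2.** *Let $d\ge 2$, let $E\subset\mathbb R^d$ be bounded, and let $\delta>0$. Take the prior of Theorem 4.1 with $\varepsilon$ small enough. For Lebesgue-almost every choice of finite supports in $E$ and all positive weights, the Schrödinger bridge $P^*$ has the following properties.*

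1. *It is Markov, and $P^*_{[K]}$ is obtained by gluing $K$ two-marginal entropic transport plans.*
2. *Its paths are of class $\mathcal G$ and solve $\omega'=v(t,\omega)$, where $v$ does not depend on the data.*
3. *$\mathrm D(P^*_{[K]}|P^B_{[K]})\le\delta$, where $P^B$ is the Brownian Schrödinger bridge for the same data.*

The next theorem marks the limits of what is possible.

**Theorem 4.3.** *Let $R$ be a regular Markov prior on $\mathbb R^d$ whose paths are a.s. $C^m$ on $(0,1)$, for an integer $m\ge1$.*

1. *Necessarily $d\ge2$.*
2. *The paths are not a.s. real analytic on $(0,1)$.*
3. *Let $0<a<b<T\le1$, $y\in\mathbb R^d$ and $\alpha>1/(2m)$. If $p_{t,T}(\cdot,y)$ is locally $\alpha$-Hölder uniformly in $t\in[a,b]$, then $p_{a,T}(\cdot,y)$ is constant.*
4. *The starting points $(s,x)$ from which $(\omega(s+h)-x)/h$ is bounded in probability as $h\downarrow0$ form a meager subset of $[0,1)\times\mathbb R^d$.*

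The functions $p_{a,T}(\cdot,y)$ of Theorem 4.1 integrate to one, so they are not constant. Part 3 therefore excludes every Hölder exponent for them. Part 4 shows that $(s,1]$ cannot be replaced by $[s,1]$ in Theorem 4.1(2).

## 5 Trading jumps for shears

The construction replaces a random jump by a smooth motion whose length is read from the fine digits of another coordinate. To move $y_1$ by a random amount $f(U)$, first shake $y_2$ at scale $1/N$, so that the phase $Ny_2\bmod1$ becomes nearly uniform. Then slide $y_1$ smoothly by $f(Ny_2)$. Finally shake $y_2$ again, to erase the record of the phase. The shaking consists of much smaller jumps, which are treated in the same way at the next stage.

### 5.1 Schemes

A *profile* is a trigonometric polynomial $f:\mathbb T\to[-1,1]$.

**Definition 5.1.** A *scheme* consists of finitely many *events*, at distinct times in $(0,1)$, together with a *frame*. Each event is a kick or a reset.

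- A *kick* has a time $\tau$, a direction $e_i$, a profile $f$ and a *window* $W$. It acts by $y\mapsto y+f(U)e_i$, where $U$ is uniform on $\mathbb T$ and independent of everything else. The window is a closed subinterval of $(0,1)$ that has $\tau$ in its interior and contains no other event time. Different windows are disjoint.
- A *reset* acts by a shear $S(y)=y+f(Ny_j)e_i$, where $f$ is a profile, $N\in\mathbb N$ and $j\ne i$.
- The *frame* is $G_t=\Phi_t\circ(S_l\circ\dots\circ S_1)^{-1}$, where $S_1,\dots,S_l$ are the resets at times $\le t$. Each $\Phi_t$ is a volume-preserving diffeomorphism commuting with integer translations, and $(t,x)\mapsto\Phi_t(x)$ is of class $\mathcal G$.

Let $Y$ be the right-continuous, piecewise constant process that performs the events in order, and put $X_t=G_t(Y_t)$. A reset is only a change of coordinates, so $X$ follows the flow $\Phi$ and jumps only at kicks.

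Write $Q_{s,t}$ and $P_{s,t}$ for the transition kernels of $Y$ and $X$. They commute with integer translations and preserve Lebesgue measure. The adjoints $P^\dagger_{s,t}$ are the kernels of the *reversed scheme*, which runs backward with $f$ replaced by $-f$ and $S$ by $S^{-1}$. Our estimates are uniform in $s\le t$, so the convention at event times does not matter.

For $k\ge1$, define smooth periodic fields by $v_k(t,\Phi_t(x))=\partial_t^k\Phi_t(x)$. Then $\operatorname{div}v_1=0$ and

$$v_{k+1}=\partial_tv_k+v_1\cdot\nabla v_k.\tag{3}$$

Away from reset times we also have $v_k(t,G_t(y))=\partial_t^kG_t(y)$.

Let $\mathrm{BL}$ be the set of $1$-Lipschitz functions bounded by $1$. We compare kernels in the distance $\|P-P'\|=\sup_{g\in\mathrm{BL}}\|Pg-P'g\|_\infty$.

The *sensitivity* $\Delta$ of a scheme measures the effect of a single kick. It is the least number such that, for every kick of the scheme and of its reversal, and for all $y\in\mathbb R^d$, $|z|\le\|f\|_\infty$ and $g\in\mathrm{BL}$,

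$$|G_t(y+ze_i)-G_t(y)|\le\Delta\qquad(t\in W),\tag{4}$$

$$|Q_{\tau,t}(g\circ G_t)(y+ze_i)-Q_{\tau,t}(g\circ G_t)(y)|\le\Delta\qquad(t\ge\tau).\tag{5}$$

### 5.2 Refinement

Fix a nondecreasing $\chi_0\in\mathcal G$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Given $\eta\in(0,1]$ and integers $M\ge5$ and $N\ge1$, the *refinement* of a scheme replaces every kick $(\tau,e_i,f,W)$ as follows.

1. Choose $j\ne i$. This is the only use of $d\ge2$. Split $W$ into consecutive thirds $W^-,W^0,W^+$, and let $\chi$ be $\chi_0$ rescaled to $W^0$.
2. In the interior of each of $W^-$ and $W^+$, place a *burst* of $M$ kicks with direction $e_j$ and profile $(\eta/N)\sin(2\pi\,\cdot)$. Their windows also lie in these interiors, and are chosen independently of $N$.
3. At the right endpoint of $W^0$, place the reset $S(y)=y+f(Ny_j)e_i$. On $W^0$, before this reset, change the frame to $G'_t(y)=G_t(y+\chi(t)f(Ny_j)e_i)$.

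The frame is unchanged outside the middle thirds, and the result is again a scheme. We mark its objects with primes.

A burst displaces $Y$ by $\xi e_j/N$, where $\xi=\eta\sum_{l\le M}\sin(2\pi U_l)$. Let $\gamma$ be the density of $\xi$, and put $\beta=\|\gamma'\|_{L^1}$.

**Lemma 5.2.** *For fixed $\eta$, $\beta\to0$ as $M\to\infty$. Fix a scheme and $\delta>0$. If $\eta$ is small enough, then $M$ large enough, and then $N$ large enough, we have $\Delta'\le\delta$ and*

$$\|P'_{s,t}-P_{s,t}\|\le\delta+3\Delta\qquad\text{for all }s\le t.$$

*The term $3\Delta$ may be dropped if $s$ and $t$ lie outside the old windows. The same bounds hold for the adjoints.*

The next lemma is the source of smoothness. The cost of replacing a kick depends on the size of that kick, and not on the frequency $N$ of the shear.

**Lemma 5.3.** *For each kick $\kappa$ and each $\sigma>1$ there is a constant $C_\sigma(\kappa)$, depending only on $\sigma$, the window $W$ and the frame on $W$, such that*

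$$\|v'_k(t)-v_k(t)\|_{L^r(\mathbb T^d)}\le C_\sigma(\kappa)\,(k!)^\sigma\,\|f\|_{L^r(\mathbb T)}\qquad(t\in W,\ k\ge1,\ r\ge1).$$

Weak limits can lose their densities, so we also need a pointwise comparison. Below, a measure is identified with its convolution kernel, and a map with its deterministic kernel.

**Lemma 5.4.** *Let $\Gamma$ be the kernel of a burst and let $\nu$ be the law of $f(U)e_i$. Then $\Gamma S\Gamma\le\nu*\zeta$, where $\zeta$ is a measure of mass at most $1+2\beta$ supported in $\{|z|\le2M\eta/N\}$.*

### 5.3 Insertion

Refinement acts only inside existing windows. To create randomness in every time interval we also insert new kicks. Distant points are reached through long runs of small kicks, each of which is negligible with high probability.

**Lemma 5.5.** *Suppose $[a,b]\subset(0,1)$ contains no event time and meets no window, and let $\delta,\rho>0$. There are finitely many times, directions and windows in $(a,b)$ with the following property. For every $r<\infty$ they can be given profiles of arbitrarily small $L^r$ norm so that:*

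1. *inserting these kicks changes each $P_{s,t}$ and $P^\dagger_{s,t}$ by at most $\delta$, and increases $\Delta$ by at most $\delta$;*
2. *their total displacement has a bounded density;*
3. *after insertion, the support of $P_{a,b}(x,\cdot)$ contains $\{|y|\le\rho\}$ whenever $|x|\le\rho$.*

## 6 Iterating the construction

We build schemes $\mathcal S_0,\mathcal S_1,\dots$ and index their objects by $n$. Along the way we *mark* certain times. A marked time lies outside all windows from that stage on.

**Stage 0.** Mark the $t_k$ and the midpoints between them. Take the identity frame and no resets. In each half of $(t_{k-1},t_k)$ and in each coordinate direction, place $M_0\ge5$ kicks with profile $\sqrt{(t_k-t_{k-1})/M_0}\,\sin(2\pi\,\cdot)$. By the local limit theorem, we can choose $M_0$ so that the displacement over each $(t_{k-1},t_k]$ has a density uniformly within $\varepsilon/2$ of $\phi_{t_k-t_{k-1}}$. Then fix $\delta_0\in(0,1)$, small in terms of $\mathcal S_0$ and $\varepsilon$.

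**Stage $n\ge1$.** Let $I_1,I_2,\dots$ list the open subintervals of $(0,1)$ with rational endpoints, each infinitely often. Put

$$\delta_n=2^{-n}\min\{\delta_0,c_1,\dots,c_{n-1}\},$$

where the $c_\ell$ are defined in (C4) below.

Refine $\mathcal S_{n-1}$, taking every new window shorter than $I_n$. These finitely many disjoint closed intervals cannot cover $I_n$. So we can choose a nondegenerate $[a_n,b_n]\subset I_n$ that avoids all windows, events and marked times. Mark $a_n$ and $b_n$, and insert kicks between them by Lemma 5.5 with $\rho=n$. The result is $\mathcal S_n$.

Let $q$ be the number of kicks of $\mathcal S_{n-1}$. We choose the parameters so that the following conditions hold.

- **(C1)** $\Delta_n\le\delta_n$, and $\|P^n_{s,t}-P^{n-1}_{s,t}\|\le\delta_n+3\Delta_{n-1}$. The last term is absent if $s$ and $t$ were marked before stage $n$. The same holds for the adjoints.
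- **(C2)** $(1+2\beta)^q\le e^{\delta_n}$ and $2qM\eta/N\le\delta_n$. The inserted profiles satisfy $\sum\|f\|_{L^1}\le\delta_n$.
- **(C3)** The kicks $\kappa$ of $\mathcal S_n$ satisfy
$$C_{1+1/n}(\kappa)\,A_n(\kappa)\,\|f_\kappa\|_{L^n}\le2^{-n},\qquad\sum_\kappa\operatorname{Lip}(G^n_{\tau_\kappa})\|f_\kappa\|_{L^1}\le2^{-n},$$
where $A_n(\kappa)=1+\max\{\|\nabla v_k^\ell(t)\|_\infty:t\in W_\kappa,\ \ell\le n,\ 1\le k\le n\}$.
- **(C4)** With $g_y=(1/n-|\cdot-y|)_+$, the number $c_n:=\min_{|x|,|y|\le n}P^n_{a_n,b_n}g_y(x)$ is positive.

To see that this is possible, make the choices in the following order: $\eta$, then $M$, then the windows of the bursts, then $N$, then the inserted windows, and last the inserted profiles. Lemmas 5.2 and 5.5, each applied with $\delta_n/2$, give (C1) and (C2). Condition (C4) follows from Lemma 5.5(3) by continuity and compactness.

The essential point is (C3). The windows of the burst kicks lie in the outer thirds, where $G^n=G^{n-1}$ and $v^n_k=v^{n-1}_k$. The number of these kicks, and all constants attached to them in (C3), are therefore independent of $N$, while their profiles are $O(1/N)$. For the inserted kicks, the constants are fixed before the profiles are chosen.

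Theorem 4.1 is the conjunction of the following two statements.

**Proposition 6.1.** *The kernels $P^n_{s,t}$ converge, uniformly in $s\le t$, to a Feller transition function $P_{s,t}$ that preserves Lebesgue measure. It has densities as in Definition 3.1, which integrate to one in each variable and satisfy Theorem 4.1(3).*

**Proposition 6.2.** *The process with transition function $P_{s,t}$ has the path properties stated in Theorem 4.1(1), (2) and (4).*

## 7 Discussion and future directions

Under any Markov prior, the matching between two consecutive snapshots ignores all other snapshots. Corollary 4.2 therefore separates two features that come together in the Gaussian priors of [16]: regularity of the paths, and the sharing of information across times. A bridge can be smoother than any Matérn process and still match particles almost exactly as the Brownian one does. Path regularity alone thus cannot account for the better tracking reported in [16].

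Our theorem is an existence result. Its parameters grow very quickly, and we do not propose the prior as a practical model. It is also inhomogeneous in time. We do not know whether a time-homogeneous regular Markov prior can have smooth paths.

## References

1. M. Aizenman. On vector fields as generators of flows: a counterexample to Nelson's conjecture. *Ann. of Math.* 107, 1978.
2. J. M. Altschuler and E. Boix-Adserà. Polynomial-time algorithms for multimarginal optimal transport problems with structure. *Math. Program.* 199, 2023.
3. L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.
4. D. V. Anosov and A. B. Katok. New examples in smooth ergodic theory. Ergodic diffeomorphisms. *Trans. Moscow Math. Soc.* 23, 1970.
5. S. Armstrong and V. Vicol. Anomalous diffusion by fractal homogenization. arXiv:2305.05048.
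6. D. Bernard, K. Gawędzki and A. Kupiainen. Slow modes in passive advection. *J. Stat. Phys.* 90, 1998.
7. F. Bouchut and F. James. One-dimensional transport equations with discontinuous coefficients. *Nonlinear Anal.* 32, 1998.
8. T. Chen, G.-H. Liu, M. Tao and E. A. Theodorou. Deep momentum multi-marginal Schrödinger bridge. *NeurIPS*, 2023.
9. Y. Chen, G. Conforti, T. T. Georgiou and L. Ripani. Multi-marginal Schrödinger bridges. arXiv:1902.08319.
10. L. Chizat, S. Zhang, M. Heitz and G. Schiebinger. Trajectory inference via mean-field Langevin in path space. *NeurIPS*, 2022.
11. M. Colombo, G. Crippa and M. Sorella. Anomalous dissipation and lack of selection in the Obukhov–Corrsin theory of scalar turbulence. *Ann. PDE* 9, 2023.
12. B. Dazzini, G. Conforti, A. Durmus and A.-A. Pooladian. Trajectory inference via acceleration matching. arXiv:2608.03916.
13. N. Depauw. Non unicité des solutions bornées pour un champ de vecteurs BV en dehors d'un hyperplan. *C. R. Math.* 337, 2003.
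14. T. D. Drivas, T. M. Elgindi, G. Iyer and I.-J. Jeong. Anomalous dissipation in passive scalar transport. *Arch. Ration. Mech. Anal.* 243, 2022.
15. E. Hess-Childs and K. Rowan. Turbulent and intermittent phenomena in a universal total anomalous dissipator. arXiv:2508.00115.
16. W. Hong, Y. Shi and J. Niles-Weed. Trajectory inference with smooth Schrödinger bridges. arXiv:2503.00530.
17. L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
18. H. Lavenant, S. Zhang, Y.-H. Kim and G. Schiebinger. Toward a mathematical theory of trajectory inference. *Ann. Appl. Probab.* 34, 2024.
19. C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* 34, 2014.
20. J. Pitcho. On the unique Markovian selection of integral curves of a vector field singular over a countable set of times. arXiv:2612.05812.
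21. T. S. Salisbury. An increasing diffusion. In *Seminar on Stochastic Processes, 1984*. Birkhäuser, 1986.

## A List of notation

- $\mathcal P(\Omega)$: the probability measures on $\Omega$. $\mathrm D(\cdot|\cdot)$: relative entropy.
- $P_{[K]}$: the joint law under $P$ of the positions at the observation times.
- $\mathbb T=\mathbb R/\mathbb Z$. Periodic functions on $\mathbb R^d$ are viewed as functions on $\mathbb T^d$.
- $e_1,\dots,e_d$: the coordinate vectors.
- $Pg(x)=\int g(y)P(x,dy)$. Products of kernels are written in chronological order.
- *Feller*: $P_{s,t}$ maps $C_0(\mathbb R^d)$ to itself, $P_{t,t}$ is the identity, and $(s,t)\mapsto P_{s,t}g$ is continuous in the uniform norm for each $g\in C_0$.

## B Omitted proofs

### B.1 Proof of Lemma 3.2

Work coordinate by coordinate, and let $\mathcal F_t$ be the $\sigma$-field generated by the path up to time $t$. Put

$$a_n(t,x)=\int\arctan\big(n(y-x)\big)\,p_{t,t+1/n}(x,y)\,dy.$$

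By the Markov property and bounded convergence, $a_n(t,\omega(t))\to\mathbb E[\arctan\omega'(t)\mid\mathcal F_t]$ a.s. Since $\omega'(t)$ is also a left derivative, this limit equals $\arctan\omega'(t)$. Take $v=\tan(\limsup_na_n)$ where this is finite, and $v=0$ elsewhere. ∎

### B.2 Proof of Lemma 5.2

**The burst law.** The characteristic function of $\sin(2\pi U)$ is the Bessel function $J_0$. It has modulus below one away from the origin, has a nondegenerate maximum there, and is $O(|w|^{-1/2})$. Hence, for some $c>0$,

$$|J_0(w)|\le(1+cw^2)^{-1/4}.\tag{6}$$

So $\gamma\in C^1$ when $M\ge5$, and Plancherel's identity gives $\|\gamma'\|_{L^2}^2=O_\eta(M^{-3/2})$. Since $\gamma$ is supported in $[-M\eta,M\eta]$, Cauchy–Schwarz gives $\beta=O_\eta(M^{-1/4})$.

We will also use the elementary bound

$$\Big|\sum_{l\in\mathbb Z}\psi(\theta+l)-\int\psi\Big|\le\int|\psi'|\qquad(\psi\in C_c^1(\mathbb R),\ \theta\in\mathbb R).\tag{7}$$

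**A description of the refined process.** Let $q$ be the number of old kicks, and put

$$\Lambda=\sup_t\operatorname{Lip}(G_t)\prod_{\text{old resets}}\max\{\operatorname{Lip}S,\operatorname{Lip}S^{-1}\}.\tag{8}$$

Kicks act on $Y$ by translations. So displacing $Y$ by $z$, with all variables $U$ held fixed, changes $X$ at later times by at most $\Lambda|z|$.

Fix $s\le t$ and $g\in\mathrm{BL}$. Let $\bar Y_u=G_u^{-1}(X'_u)$ be the refined process seen in the old frame, started from $\bar Y_s=y$ and run until time $1$. It performs the old resets. In the window of an old kick $\kappa$, it first makes $M$ small jumps along $e_j$. It then slides with velocity $\chi'(u)f(\theta_\kappa)e_i$, where the phase $\theta_\kappa=N\bar Y_{u,j}\bmod1$ is constant on $W^0$. Finally it makes $M$ more small jumps. The time reversal has the same description, so it suffices to treat the forward direction.

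For arbitrary phases $\theta=(\theta_\kappa)$, let $\Psi(y,\theta)$ be the value of $X'_t$ obtained by imposing these phases and omitting all small jumps. This function is $L$-Lipschitz in $y$ and in each phase, where $L=\Lambda\max\{1,\max_\kappa\operatorname{Lip}f_\kappa\}$ does not depend on $\eta,M,N$. For the actual phases,

$$|X'_t-\Psi(y,\theta)|\le2q\Lambda M\eta/N.$$

Suppose $W_\kappa$ lies entirely after $s$. Then $\theta_\kappa$ is the sum, modulo $1$, of a variable determined before $W_\kappa$ and an independent variable with density $\gamma$. By (7), its conditional density is within $\beta$ of $1$.

At most one window contains $s$. Call its phase $\theta_0$, and treat $\theta_0$ as a dummy variable if there is no such window or if its slide is already over. Let $F(y,\theta_0)$ be the average of $g\circ\Psi$ over independent uniform values of the other phases. Then $F$ is $L$-Lipschitz in each argument, and

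$$|\mathbb Eg(X'_t)-\mathbb EF(y,\theta_0)|\le\mathrm{err}:=q\beta+2q\Lambda M\eta/N.\tag{9}$$

**Comparison of kernels.** A complete slide with a uniform phase has the same effect as the old kick. So if $s$ and $t$ lie outside the old windows, then $F(y,\theta_0)=P_{s,t}g(G_s(y))$.

In general the two sides differ only in the windows containing $s$ or $t$. There are three cases.

- A window contains $t$ but not $s$. The displacement $\chi(t)f(U)$ must be replaced by $\mathbf 1_{t\ge\tau}f(U)$. By (4), this costs at most $\Delta$.
- A window contains $s$ but not $t$. After the previous replacement, if it was needed, (5) lets us replace each of the displacements $(1-\chi(s))f(\theta_0)$ and $\mathbf 1_{s<\tau}f(U)$ by $0$. This costs at most $2\Delta$.
- One window contains both. Then (4) lets us replace both displacements by $0$, at cost at most $2\Delta$.

Thus $\|P'_{s,t}-P_{s,t}\|\le\mathrm{err}+3\Delta$.

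**The new sensitivity.** Let $s$ be the time of a new kick, and let $|z|\le\eta/N$. On the window of this kick $G'=G$, so (4) holds with the bound $\Lambda\eta/N$.

For (5), start at time $s$ from $y$ and from $y+ze_j$, using the same small jumps. If $s\in W^-$, the two values of $\theta_0$ differ by at most $N|z|\le\eta$. If $s\in W^+$, then $\theta_0$ is a dummy. In either case (9) shows that the two expectations differ by at most $2L\eta+2\,\mathrm{err}$.

It remains to choose $\eta$ with $2L\eta\le\delta/2$, then $M$ with $q\beta\le\delta/8$, and then $N$ with $\mathrm{err}\le\delta/4$. ∎

### B.3 Proof of Lemma 5.3

The fields agree outside $W^0$. For $t\in W^0$ and $|z|\le1$, put

$$D_k(t,y,z)=\partial_t^k\big[G_t(y+\chi(t)ze_i)\big]-(\partial_t^kG_t)(y+\chi(t)ze_i).$$

Then $D_k(t,y,0)=0$. Both $G_t(y)$ and $G_t(y+\chi(t)ze_i)$ are of class $\mathcal G$ in all their variables, and their derivatives are periodic in $y$. Applying the definition of $\mathcal G$ with an exponent in $(1,\sigma)$ gives $|\partial_zD_k|\le C_\sigma(k!)^\sigma$. Hence $|D_k|\le C_\sigma(k!)^\sigma|z|$.

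At the point $x=G_t(y+\chi(t)f(Ny_j)e_i)$ we have

$$v'_k(t,x)-v_k(t,x)=D_k\big(t,y,f(Ny_j)\big).$$

The map $y\mapsto x$ preserves the uniform measure on $\mathbb T^d$, and $Ny_j\bmod1$ is uniform under this measure. Taking $L^r$ norms proves the claim. ∎

### B.4 Proof of Lemma 5.4

Starting from $y$, the kernel $\Gamma S\Gamma$ produces the displacement $f(Ny_j+\xi)e_i+(\xi+\tilde\xi)e_j/N$, where $\xi$ and $\tilde\xi$ are independent with density $\gamma$.

Put $\psi_w(\xi)=\gamma(\xi)\gamma(w-\xi)$. The pair $(\theta,w)=(Ny_j+\xi\bmod1,\ \xi+\tilde\xi)$ has density $\sum_{l}\psi_w(\theta-Ny_j+l)$. By (7), this is at most

$$k(w):=\int(\psi_w+|\psi_w'|).$$

The function $k$ does not depend on $\theta$ or $y$. It vanishes for $|w|>2M\eta$, and $\int k\le1+2\beta$. Let $\zeta$ be the image of $k(w)\,dw$ under $w\mapsto we_j/N$. ∎

### B.5 Proof of Lemma 5.5

Define $\Lambda$ by (8) for the given scheme. Inserting kicks does not change it. Put $\alpha=\min\{1,\delta/\Lambda\}$, and choose an integer $B$ such that $B\alpha\ge|G_b^{-1}(y)-G_a^{-1}(x)|$ whenever $|x|,|y|\le\rho$.

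Fix $B+3$ times and windows for each coordinate direction. Give $B$ of them the profile $\alpha\sin^{2p+1}(2\pi\,\cdot)$, and give the other three the profile $\alpha'\sin(2\pi\,\cdot)$, where $0<\alpha'\le\alpha$. All these profiles tend to zero in $L^r$ as $p\to\infty$ and $\alpha'\to0$.

Couple the processes with and without the new kicks. This shows that every function $Q_{s,t}(g\circ G_t)$, with $g\in\mathrm{BL}$, changes by at most $\Lambda\sum\|f\|_{L^1}$. The same holds for the reversal. We make this quantity at most $\delta/2$. The new kicks themselves satisfy (4) and (5) with the bound $\Lambda\alpha\le\delta$. This proves (1).

By (6), $J_0^3$ is integrable, so the three small kicks in each direction give (2). The support of the total displacement contains $[-B\alpha,B\alpha]^d$, which gives (3). ∎

### B.6 Proof of Proposition 6.1

**Step 1: convergence and the Feller property.** By (C1), the measures $P^n_{s,t}(x,\cdot)$ form a Cauchy sequence in the bounded Lipschitz metric, uniformly in $(s,t,x)$. Call the limit $P_{s,t}(x,\cdot)$.

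For $g\in\mathrm{BL}$, the function $(s,t,x)\mapsto P^n_{s,t}g(x)$ is continuous except where $s$ or $t$ is a kick time. By (4) and (5), its oscillation at such points is at most $2\Delta_n$, which tends to zero. Hence $P_{s,t}(x,\cdot)$ is weakly continuous on $\{s\le t\}\times\mathbb R^d$.

By periodicity, the laws of the displacements then form a compact family, so they are tight. Tightness and joint continuity give the Feller property. The Chapman–Kolmogorov equations pass to the limit.

The same argument applies to the adjoints. Testing against compactly supported Lipschitz functions gives

$$P_{s,t}(x,dy)\,dx=P^\dagger_{s,t}(y,dx)\,dy.\tag{10}$$

In particular, both kernels preserve Lebesgue measure.

**Step 2: domination.** Let $a<b$ be marked by stage $n$, and suppose that $\mathcal S_n$ has no reset in $(a,b]$. Let $\lambda$ be the law of the total displacement of its kicks in that interval. We claim that for every $\ell\ge n$,

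$$Q^\ell_{a,b}\le e^{\delta_0}\,\lambda*\pi_\ell,\tag{11}$$

where $\pi_\ell$ is a probability measure with $\int|z|\,d\pi_\ell\le2\delta_0$.

The kernel $Q^\ell_{a,b}$ is a product of convolutions and shears. Consider a reset created at stage $\ell$. Since $a$ and $b$ are marked, its two bursts lie in $(a,b]$ whenever it does. Its parent window contains no other reset, so only convolutions separate it from these bursts. Convolutions commute, so we can move both bursts next to the reset. Lemma 5.4 then bounds the three factors by $\nu*\zeta$, which restores the parent kick $\nu$.

After doing this for every reset created at stage $\ell$, we are left with the events of $\mathcal S_{\ell-1}$ in their original order, interspersed with extra convolutions. These extra factors do not obstruct the same operation on the resets created at stage $\ell-1$. Continuing down to stage $n$ leaves $\lambda$ convolved with all the measures $\zeta$ and with the laws of the inserted kicks.

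By (C2), the extra factors have total mass at most $e^{\sum_{j\ge1}\delta_j}\le e^{\delta_0}$. After normalization, their first moments sum to at most $2\delta_0$. This proves (11).

**Step 3: bounded densities.** Apply (11) on $(a_n,b_n]$. Here $\lambda$ has a bounded density, and the frames preserve volume. Therefore $P_{a_n,b_n}(x,dy)\le C_n\,dy$ for every $x$.

Since Lebesgue measure is invariant, the same bound holds for $P_{s,t}$ whenever $[s,t]\supset[a_n,b_n]$. For fixed $h>0$, every interval of length at least $h$ contains one of finitely many $[a_n,b_n]$. So the densities are bounded on $\{t-s\ge h\}$. By (10) and weak continuity, the same bounds hold for $P^\dagger_{s,t}(y,\cdot)$, for every $y$.

**Step 4: continuity.** Fix $a<b$, and let $\varrho(z,w)$ be a bounded measurable density of $P_{a,b}$. For $s<a$ and $t>b$, put

$$p_{s,t}(x,y)=\iint\varrho(z,w)\,P_{s,a}(x,dz)\,P^\dagger_{b,t}(y,dw).\tag{12}$$

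By (10), this is a density of $P_{s,t}(x,\cdot)$.

The product measure in (12) is weakly continuous in $(s,t,x,y)$, and its densities are locally uniformly bounded. Approximating $\varrho$ in $L^1$ on a large ball by continuous functions with the same bound shows that $p$ is jointly continuous. In particular, $p$ does not depend on the choice of $a$ and $b$.

Continuity and boundedness now give the Chapman–Kolmogorov equations at every point. They also give $P^\dagger_{s,t}(y,dx)=p_{s,t}(x,y)\,dx$ for every $y$.

**Step 5: positivity.** Fix $s<t$ and $x,y$, and let $u_0=(s+t)/2$. Both $p_{s,u_0}(x,\cdot)$ and $p_{u_0,t}(\cdot,y)$ are probability densities. By joint continuity, there are open balls $B,B'$ and a rational interval $I\subset(s,t)$ such that, for all $u\in I$,

$$p_{s,u}(x,\cdot)>0\ \text{on }B,\qquad p_{u,t}(\cdot,y)>0\ \text{on }B'.$$

By (C1), $\|P_{a_n,b_n}-P^n_{a_n,b_n}\|\le\sum_{\ell>n}\delta_\ell\le c_n/2$. Choose $n$ large with $I_n=I$. Then (C4) gives $P_{a_n,b_n}(z,B')>0$ for all $z\in B$. Formula (12), with $(a,b)=(a_n,b_n)$, yields $p_{s,t}(x,y)>0$.

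**Step 6: comparison with the heat kernel.** Let $a=t_{k-1}$ and $c=t_k$, and let $b$ be their midpoint. The frame equals the identity at these three times, at every stage. Let $\lambda$ and $\tilde\lambda$ be the stage-0 displacement densities over $(a,b]$ and $(b,c]$. They are bounded and Lipschitz.

By (11), the densities of $P^\ell_{a,b}$ and $P^\ell_{b,c}$ can be written as

$$H(z-x)-D(x,z)\qquad\text{and}\qquad\tilde H(y-z)-\tilde D(z,y),$$

where $H=e^{\delta_0}\lambda*\pi_\ell$, $\tilde H=e^{\delta_0}\tilde\lambda*\tilde\pi_\ell$ and $D,\tilde D\ge0$. The kernels are Markov and preserve Lebesgue measure. Hence $\int D(x,z)\,dz=e^{\delta_0}-1$ for every $x$, and $\int\tilde D(z,y)\,dz=e^{\delta_0}-1$ for a.e. $y$.

Composing the two kernels, the density of $P^\ell_{a,c}(x,\cdot)$ satisfies, for a.e. $y$,

$$0\le(H*\tilde H)(y-x)-p^\ell_{a,c}(x,y)\le(e^{\delta_0}-1)\big(\|H\|_\infty+\|\tilde H\|_\infty\big)=O(\delta_0).$$

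The moment bound in (11) also gives $\|H*\tilde H-\lambda*\tilde\lambda\|_\infty=O(\delta_0)$. All implied constants depend only on $\mathcal S_0$.

For small $\delta_0$, it follows that $|p^\ell_{a,c}(x,y)-\phi_{c-a}(y-x)|\le\varepsilon$ for a.e. $y$. This bound survives the weak limit, and then holds everywhere by continuity. ∎

### B.7 Proof of Proposition 6.2

**The limiting fields.** By Lemma 5.3 and (C3), for $n\ge1$ and all $t$,

$$\|v_k^{n+1}(t)-v_k^n(t)\|_{L^n}\le2^{-n}(k!)^{1+1/n}\qquad(k\ge1),\tag{13}$$

$$\big\|\big((v_1^{n+1}-v_1^n)\cdot\nabla v_k^\ell\big)(t)\big\|_{L^1}\le2^{-n}\qquad(k,\ell\le n).\tag{14}$$

So $v_k^n$ converges to a field $v_k$ in $C([0,1];L^r(\mathbb T^d))$, for every $r<\infty$. The field $v:=v_1$ is divergence-free.

Recall that $v_k^0=0$. Using (13) for large $n$, and Lemma 5.3 for the finitely many remaining stages, we obtain

$$\sup_t\|v_k(t)\|_{L^r}\le C_{\sigma,r}(k!)^\sigma\qquad\text{for all }\sigma>1,\ r<\infty.\tag{15}$$

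**The paths solve the equation.** This step follows the proof of the superposition principle [3, Section 8.2]. Start $X^n$ from the uniform law on $[0,1)^d$. Then $X^n_t$ is uniform modulo $\mathbb Z^d$ for every $t$.

Let $Z^n_t=X^n_0+\int_0^tv_1^n(u,X^n_u)\,du$. The difference $X^n-Z^n$ is the sum of the jumps, so (C3) gives $\mathbb E\|X^n-Z^n\|_\infty\le2^{-n}$. Since $\mathbb E\int|\dot Z^n|^2$ is bounded, the laws of $Z^n$ are tight in $\Omega$. By Proposition 6.1, their finite-dimensional distributions converge to those determined by $P_{s,t}$. Thus $Z^n$ converges in law to a continuous Markov process $X$ with this transition function.

For fixed $\ell$,

$$\mathbb E\sup_t\Big|Z^n_t-Z^n_0-\int_0^tv_1^\ell(u,Z^n_u)\,du\Big|\le\sup_u\|v_1^n(u)-v_1^\ell(u)\|_{L^1}+2^{-n}\|\nabla v_1^\ell\|_\infty.$$

Let $n\to\infty$, and then $\ell\to\infty$, using that $X_u$ is uniform modulo $\mathbb Z^d$. We conclude that a.s. $X_t=X_0+\int_0^tv(u,X_u)\,du$ for all $t$.

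**Higher derivatives.** By (3), the absolutely continuous function $t\mapsto v_k^n(t,X_t)$ has derivative

$$\big(v_{k+1}^n+(v-v_1^n)\cdot\nabla v_k^n\big)(t,X_t).$$

For $n\ge k$, summing (14) over the later stages shows that the second term has norm at most $2^{1-n}$ in $L^1(dt\otimes\mathbb P)$.

Let $n\to\infty$, and put $V_k(t)=v_k(t,X_t)$. Almost surely, every $V_k$ is integrable and has weak derivative $V_{k+1}$. Hence $X\in C^\infty([0,1])$, and

$$\|X^{(k)}\|_\infty\le\|V_k\|_{L^1(0,1)}+\|V_{k+1}\|_{L^1(0,1)}.$$

By (15), the $L^r(\mathbb P)$ norm of the left side is $O((k!)^{\sigma'})$ for every $\sigma'>1$. Take $\sigma'<\sigma$, divide by $(k!)^\sigma$, and sum over $k$. This gives the moment bound in Theorem 4.1(1).

**Other initial conditions.** The periodization of the Gaussian density is bounded. So all these conclusions hold for the law $R$ with standard Gaussian initial distribution.

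Finally, a Feller process has a right-continuous version from every $(s,x)$. For $u>s$, its position at time $u$ has a density, and under $R$ that position has a positive density. Its law on $[u,1]$ is therefore absolutely continuous with respect to that of $R$, so its paths are smooth there. Let $u\downarrow s$. ∎

### B.8 Proof of Corollary 4.2

The minimizer of (2) has the form $\prod_kp_{t_{k-1},t_k}(x_{k-1},x_k)\prod_kw_k(x_k)$ for some positive functions $w_k$. It is therefore a Markov chain. Each consecutive pair marginal is a diagonal scaling of $p_{t_{k-1},t_k}$ with the prescribed marginals, so it is the two-marginal entropic plan. Filling in the bridges of $R$ preserves the product form of the finite-dimensional laws, so $P^*$ is Markov.

The law $R_{[K]}$ is equivalent to Lebesgue measure. Hence, for Lebesgue-a.e. $\mathbf x$, the conditional law $R(\cdot\mid\mathbf x)$ is carried by solutions of $\omega'=v(t,\omega)$ of class $\mathcal G$. A choice of finite supports involves only finitely many tuples $\mathbf x$, which proves (2).

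For (3), let $c>0$ be the infimum of $\phi_{t_k-t_{k-1}}(y-x)$ over all $k$ and all $x,y\in E$. If $\varepsilon\le c/2$, our cost and the Brownian cost differ by at most $2K\varepsilon/c$ on $E^{K+1}$. So $P^*_{[K]}$ is within $4K\varepsilon/c$ of optimal for the Brownian problem. By the product form of $P^B_{[K]}$, this optimality gap equals $\mathrm D(P^*_{[K]}|P^B_{[K]})$. ∎

### B.9 Proof of Theorem 4.3

Let $X$ have law $R$, and let $v$ be the field of Lemma 3.2.

**Part 1.** The argument is a probabilistic relative of one-dimensional uniqueness results for transport equations, such as [7]. Suppose $d=1$ and fix $0<a<b<1$. The densities of $X_t$, for $t\in[a,b]$, are bounded by some constant $C$.

Let $\tilde X$ be an independent copy of $X$, and put $D=X-\tilde X$. Let $E_L$ be the event that both paths and their derivatives are bounded by $L$ on $[a,b]$. Put $w=v\mathbf 1_{\{|x|\le L,\,|v|\le L\}}$ and $s_\epsilon(z)=\max\{-1,\min\{1,z/\epsilon\}\}$. By the chain rule,

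$$\mathbb E\,\mathbf 1_{E_L}|s_\epsilon(D_b)-s_\epsilon(D_a)|\le\frac{C^2}{\epsilon}\int_{-\epsilon}^\epsilon\int_a^b\!\!\int|w(t,x+z)-w(t,x)|\,dx\,dt\,dz.$$

The right side tends to zero with $\epsilon$, by continuity of translation in $L^1$. Letting $L\to\infty$, we find that $D_a$ and $D_b$ a.s. have the same sign. This is impossible, because $(X_a,X_b,\tilde X_a,\tilde X_b)$ has a positive density.

**Part 2.** Take two copies of $X$ that agree until time $1/2$ and are conditionally independent afterwards. If both were analytic, they would coincide. But their positions at time $3/4$ are conditionally independent and have densities, so they differ a.s.

**Part 3.** This is a Lagrangian counterpart of the Obukhov–Corrsin bound; see [14]. Put $u(t,x)=p_{t,T}(x,y)$. Let $\tau$ be the first time in $[a,b]$ at which $\sum_{k=0}^m|X_t^{(k)}|\ge L$, with $\tau=b$ if there is none. Then $M_t=u(t\wedge\tau,X_{t\wedge\tau})$ is a bounded martingale on $[a,b]$.

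Partition $[a,b]$ with mesh $h$. For a grid point $t$, let $\hat X_{t+h}=\sum_{k<m}h^kX_t^{(k)}/k!$, which is known at time $t$. Predict $M_{t+h}$ by $u(t+h,\hat X_{t+h})$ on $\{\tau>t\}$, and by $M_t$ otherwise. The error of this prediction is as follows.

- On $\{\tau\le t\}$, it is zero.
- On $\{\tau\ge t+h\}$, it is $O(h^{\alpha m})$, by Taylor's theorem and the Hölder bound.
- On $\{t<\tau<t+h\}$, it is uniformly $o(1)$, by uniform continuity of $u$ on compact sets. This case occurs for at most one grid point.

Since $M_t$ is the best predictor of $M_{t+h}$ in mean square,

$$\mathbb E(M_b-M_a)^2=\sum_t\mathbb E(M_{t+h}-M_t)^2\le O(h^{2\alpha m-1})+o(1)\longrightarrow0.$$

Letting $L\to\infty$ gives $u(a,X_a)=u(b,X_b)$ a.s. The pair $(X_a,X_b)$ has a positive density and $u$ is continuous, so $u(a,\cdot)$ is constant.

**Part 4.** For $L\in\mathbb N$, let $F_L$ be the set of $(s,x)$ with $s\le1-1/L$ such that

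$$P_{s,s+h}\big(x,\{y:|y-x|>Lh\}\big)\le\tfrac12\qquad\text{for all }0<h\le1/L.$$

Each $F_L$ is closed, and the set in the statement is contained in $\bigcup_LF_L$. It suffices to show that no $F_L$ contains a nonempty open set $O$.

Suppose one does. Fix $t\in(0,1)$, and let $A=\{(t,X_t)\in O,\ |v(t,X_t)|>L\}$. This event depends only on $X_t$. By Lemma 3.2 and the definition of $F_L$,

$$\mathbb P(A)=\lim_{h\downarrow0}\mathbb P\big(A,\ |X_{t+h}-X_t|>Lh\big)\le\tfrac12\mathbb P(A).$$

So $\mathbb P(A)=0$. Taking rational $t$ and using the continuity of $X'$, we see that a.s. $|X'_t|\le L$ whenever $(t,X_t)\in O$.

A path that lies in a small ball well inside $O$ at time $s$ therefore cannot leave a slightly larger ball by time $s+h$, for small $h$. This contradicts the positivity of $p_{s,s+h}$. ∎
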